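# Local Setpoint Regulation of Semilinear Gas Pipeline Networks under Unknown Periodic Demand: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the outlet pressures of a gas network, possibly with cycles, can be driven exactly to their setpoints by manipulating inlet pressures and measuring only inlet flows. Each pipe obeys the semilinear isothermal Euler equations with Darcy–Weisbach friction. The model is known, the nominal flows are nonzero and subsonic, and the initial deviation is small. The demand variation is an unknown small waveform of known period. We prove that regulation with finite gain is possible if and only if a transfer matrix is uniformly right invertible over all harmonics, and we construct a controller that also attenuates small nonperiodic disturbances. For almost all pipe lengths, the criterion depends only on the cross-sections and the steady flows and pressures. We then classify all graphs. Regulation is possible for all pipe data if and only if it is possible for almost all pipe data, and a polynomial-time graph test decides this. With as many inlets as outlets, the test holds exactly when they are joined by a unique system of disjoint paths.

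## I. Introduction

Pipeline operators must maintain delivery pressures while consumption follows cycles that they do not control. Rathnayake, Zlotnik, Tokareva and Diagne [1] study this problem for the linearized flow in one pipe. Adapting the backstepping design of Aamo [2], they regulate the outlet pressure from the inlet against a periodic demand, and they propose networks as an extension. Two difficulties then arise. Nonlinear friction turns even a sinusoidal demand into infinitely many harmonics, and waves that travel along different routes can cancel.

Nonlinear $2\times2$ systems on an interval have been treated by predictive feedback [3] and by feedforward of a measured disturbance [4]. Linear regulator theory imposes conditions on the transfer function at the disturbance frequencies [5], [6]. Nodal profile control tracks known profiles over a finite horizon, on trees and on certain networks with loops [7]–[9]. Periodic solutions for one semilinear pipe with prescribed inputs are studied in [10]. To our knowledge, none of these results decides which nonlinear networks can be regulated over an infinite horizon.

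We answer this question for small deviations and unknown periodic demand. Theorem 1 gives a necessary and sufficient condition for a given network, together with a controller. Theorem 2 reduces it, for almost all lengths, to a rank condition that involves neither the lengths nor the period. Theorem 3 classifies the graphs. For finite-dimensional structured systems, disjoint input–output paths give generic right invertibility [11]. Here they give regulation only on a dense set of positive measure: **if regulation fails for one choice of pipe data, it fails on a set of positive measure.**

Several tools are borrowed. The combinatorics is a variant of forts [12], rigid linkages [13], and the graph simplification of [14]. Those works let the matrix entries vary freely, whereas ours must come from pipes in a common steady state, and the rank loss must survive perturbation. The torus of phases follows the Hale–Silkowski criterion [15]. The waiting strategy of the controller follows harmonic steady-state control [16].

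## II. Preliminaries

Consider a finite connected graph with nodes $V$ and pipes $E$. Parallel pipes are allowed, and each pipe has two distinct ends. The inlets $S$ and outlets $T$ are disjoint nonempty subsets of $V$, and $J:=V\setminus S$. Pipe $e$ has length $\ell_e$, diameter $D_e$, area $A_e=\pi D_e^2/4$, and friction factor $\lambda_e>0$. As in [1], its density and mass flux satisfy

$$
\rho_t+\varphi_x=0,\qquad \varphi_t+\sigma^2\rho_x=-\frac{\lambda_e}{2D_e}\frac{\varphi|\varphi|}{\rho},\qquad x\in(0,\ell_e), \tag{1}
$$

and the pressure is $\sigma^2\rho$.

The density is continuous at the nodes. Let $o_{ev}=1$ if $v$ is the end $x=0$ of $e$, and $o_{ev}=-1$ if it is the other end. The flow injected at $v$ is $I_v=\sum_{e\ni v}o_{ev}A_e\varphi_e(v)$. The inlet densities are the controls, and the inlet flows are measured. At the other nodes,

$$
I_v=-b_v\quad(v\in J\setminus T),\qquad I_v=-b_v-\frac{\sigma\,d_v(t)}{\sqrt{\rho_\star(v)}}\quad(v\in T). \tag{2}
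$$

The $b_v$ are fixed nominal withdrawals. The factor multiplying $d_v$ only sets the units; $\rho_\star$ is the equilibrium density introduced below.

**Assumption 1.** *The demand variation is $d=s+\varepsilon$, where $s$ and $\varepsilon$ are unknown bounded Borel functions and $s$ has known period $P=2\pi/\omega$.*

**Remark 1.** This includes the signals $s=CX$, $\dot X=AX$, generated by the periodic exosystems of [1]. No bound on the number of harmonics is imposed.

### A. Equilibrium Steady-State Solutions

In an equilibrium, pipe $e$ carries a constant flow $Q_e=A_e\varphi_\star$, and

$$
\rho_\star(x)^2=\rho_\star(0)^2-\frac{\lambda_e\varphi_\star|\varphi_\star|}{\sigma^2D_e}\,x. \tag{3}
$$

**Assumption 2.** *On every pipe, $0<|\varphi_\star|<\sigma\rho_\star(x)$ for all $x$.*

An *operating point* is a triple $\Pi=((A_e),(Q_e),(\rho_\star(v)))$ with positive areas and densities, whose flows balance the withdrawals $b_v$, run from strictly higher to lower density, and satisfy Assumption 2. The operating points form an open subset $\mathcal O$ of an affine space. We assume throughout that $\mathcal O\neq\emptyset$.

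By (3), an operating point and arbitrary positive lengths determine the friction factors. Thus the *pipe data* $(\Pi,\ell)\in\mathcal O\times(0,\infty)^E$ parametrize all networks on the graph, together with their equilibria. Statements about measure refer to Lebesgue measure in these coordinates.

### B. Linearization

On pipe $e$, define

$$
h=\frac{\rho_\star'}{2\rho_\star},\qquad \kappa=\frac{\sigma|\rho_\star'|}{|\varphi_\star|},\qquad \tau_e=\frac{\ell_e}{\sigma},\qquad N_e=\int_0^{\ell_e}\kappa\,dx=\frac{\sigma A_e\big(\rho_\star(0)-\rho_\star(\ell_e)\big)}{Q_e}. \tag{4}
$$

Then $N_e>0$ and $|h|<\kappa/2$. The reflection coefficient $r_1$ of [1] equals $e^{-2N_e}$.

Let $z=(p,q)$, where $p=\sqrt{\rho_\star}\,(\rho-\rho_\star)$ and $q=\sqrt{\rho_\star}\,(\varphi-\varphi_\star)/\sigma$. Equation (1) becomes

$$
p_t+\sigma(q_x-hq)=0,\qquad q_t+\sigma(p_x+hp)=-2\sigma\kappa q+f(x,z). \tag{5}
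$$

Since $\varphi_\star\ne0$, the remainder $f$ is smooth near $z=0$, and both $f$ and $\partial_zf$ vanish at $z=0$. The linearized system is (5) with $f=0$.

The variable $p$ is continuous at the nodes. With $j_v=\sum_{e\ni v}o_{ev}A_eq_e(v)$, the node conditions and outputs are

$$
p_S=u,\qquad j_T=-d,\qquad j_{J\setminus T}=0,\qquad y:=p_T,\qquad m:=j_S. \tag{6}
$$

Here $u$ is the control, $y$ is the regulation error, and $m$ is the measurement. We write $w=(u,d)$.

### C. Transforming the System into Canonical Form

The variables $r^\pm=p\pm q$ satisfy

$$
r^\pm_t\pm\sigma r^\pm_x=-\sigma\kappa r^\pm+\sigma(\kappa\mp h)r^\mp\pm f. \tag{7}
$$

Solutions are locally bounded Borel functions, with density locally bounded away from zero, that satisfy (7) integrated along characteristics and (6) for $t>0$. They are unique by Gronwall's inequality. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for supremum norms.

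Let $\mathcal A$ be the convolution algebra of finite measures on $[0,\infty)$ without singular continuous part. We use two forms of Wiener's lemma.

- **(W1)** An element of $\mathcal A$ whose Laplace transform is bounded away from zero on the closed right half-plane is invertible in $\mathcal A$ [17, §4.18].
- **(W2)** A finite measure on a circle, without singular continuous part, has a convolution inverse if its Fourier coefficients are bounded away from zero.

For (W2), the coefficients of the atomic part are almost periodic and those of the remainder tend to zero. The former are therefore bounded away from zero too. Wiener's lemma for almost periodic sequences inverts the atomic part, and Wiener's lemma for $L^1$ inverts the remaining factor.

**Lemma 1.** *There exist $C,\gamma,\mu_0>0$ such that the following hold for $\mu\le\mu_0$.*

*(i) For the linearized system with $z(0)=0$, the outputs $y,m$ are convolutions of $w$ with real matrices over $\mathcal A$.*

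*(ii) If $\|z(0)\|,\|w\|\le\mu$, the nonlinear solution is global, is bounded by $C\mu$, and differs from the linearized solution by at most $C\mu^2$. Two such solutions satisfy*

$$
\|z(t)-\tilde z(t)\|\le Ce^{-\gamma t}\|z(0)-\tilde z(0)\|+C\sup_{0<t'\le t}e^{-\gamma(t-t')}|w(t')-\tilde w(t')|. \tag{8}
$$

*(iii) Each $P$-periodic $w$ with $\|w\|\le\mu$ admits a $P$-periodic solution $Z(w)=Z_0w+Z_1(w)$. Here $Z_0$ is the bounded periodic solution operator of the linearized system, $Z_1(0)=0$, and $Z_1$ is $C\mu$-Lipschitz on this ball.*

**Proof.** The proof has three parts. In the first two, $f$ is replaced by a given bounded function $\bar f(t,x)$.

*I) One pipe.* Prescribe the entering waves $\xi=(r^+(t,0),r^-(t,\ell_e))$, and let $\eta=(r^-(t,0),r^+(t,\ell_e))$ be the leaving waves. The variables $\tilde r^\pm=\sqrt{\rho_\star}\,r^\pm$ satisfy

$$
\tilde r^\pm_t\pm\sigma\tilde r^\pm_x=\sigma(\kappa\mp h)(\tilde r^\mp-\tilde r^\pm)\pm\sqrt{\rho_\star}\,\bar f,\qquad 0<\kappa\mp h<2\kappa .
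$$

Variation of constants along characteristics gives $\tilde r=\tilde r_0+\mathcal K\tilde r$, where $\tilde r_0$ contains the data. The operator $\mathcal K$ has norm at most $1-e^{-2N_e}$ and memory at most $\tau_e$. It is therefore a contraction in the norm $\sup e^{\gamma t}|\cdot|$ for small $\gamma>0$.

The Neumann series gives $\eta=\Sigma_e*\xi+\eta_0$, where $\eta_0$ is produced by $z(0)$ and $\bar f$, and $e^{\gamma t}\Sigma_e$ has finite total variation. The zeroth term of $\Sigma_e$ is a damped delay. Every other term integrates over reflection points, and its delay is a nonconstant affine function of those points. These terms are thus absolutely continuous. By the Riemann–Lebesgue lemma, the Laplace transform satisfies

$$
\hat\Sigma_e(\zeta)=e^{-N_e-\zeta\tau_e}\begin{pmatrix}0&1\\1&0\end{pmatrix}+o(1),\qquad |\zeta|\to\infty,\quad \operatorname{Re}\zeta\ge0. \tag{9}
$$

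The relation $\eta=\hat\Sigma_e(\zeta)\xi$ describes the solutions of

$$
\zeta p+\sigma(q'-hq)=0,\qquad \zeta q+\sigma(p'+hp)=-2\sigma\kappa q. \tag{10}
$$

Multiplying these equations by $\bar p$ and $\bar q$ and integrating gives

$$
\tfrac14\big(|\xi|^2-|\eta|^2\big)=\operatorname{Re}\big[\bar pq(0)-\bar pq(\ell_e)\big]=\int_0^{\ell_e}\Big(2\kappa|q|^2+\frac{\operatorname{Re}\zeta}{\sigma}\big(|p|^2+|q|^2\big)\Big)dx. \tag{11}
$$

If this vanishes, then $q\equiv0$, $\zeta p\equiv0$, and $\sqrt{\rho_\star}\,p$ is constant.

*II) The linear network.* At each pipe end, $\xi_{ev}=2p_v-\eta_{ev}$. Moreover, $p_v=u_v$ on $S$, and $p_v=(j_v+\sum_eA_e\eta_{ev})/\sum_eA_e$ on $J$. Hence $\xi=\Omega\eta+Bw$, where $B$ is a constant matrix and $\Omega$ is an isometry for the norm weighted by the areas. With $\Sigma=\operatorname{diag}(\Sigma_e)$,

$$
\xi-\Omega\Sigma*\xi=\Omega\eta_0+Bw .
$$

Consider a null vector of $\mathrm{Id}-\Omega\hat\Sigma(\zeta)$ with $\operatorname{Re}\zeta\ge0$. Since $\Omega$ is an isometry, (11) vanishes on every pipe. Then $q=0$, and $\sqrt{\rho_\star}\,p$ is constant on the connected network and zero on $S$. So the vector is zero. Together with (9), this shows that $\det(\mathrm{Id}-\Omega\hat\Sigma)$ is bounded away from zero on the closed right half-plane.

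By (W1), the convolution operator is invertible over $\mathcal A$, which proves (i). Invertibility is an open property, so it persists when $\Sigma$ is multiplied by $e^{\gamma t}$ with $\gamma$ small. Consequently,

$$
\|z(t)\|\le Ce^{-\gamma t}\|z(0)\|+C\sup_{0<t'\le t}e^{-\gamma(t-t')}\big(|w(t')|+\|\bar f(t')\|\big). \tag{12}
$$

*III) The nonlinear network.* On a ball of radius $O(\mu)$, the function $f$ is $O(\mu^2)$ and has Lipschitz constant $O(\mu)$. The contraction principle and (12) give the solution and the first two bounds in (ii). Applying (12) to a difference of solutions and absorbing the nonlinear term gives (8).

For periodic $(w,\bar f)$, start the linear system from zero at time $-kP$ and let $k\to\infty$. By (12), the limit is the unique periodic solution, and it depends linearly and boundedly on $(w,\bar f)$. The same contraction among periodic functions proves (iii), with $Z_1(w)$ the periodic response to $\bar f=f(\cdot,Z(w))$. $\square$

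### D. Frequency Response

Call a $V\times V$ matrix $M$ *admissible* if the following hold:

- $M=\sum_eM_e$, where $M_e$ is a complex symmetric $2\times2$ block on the ends of $e$, with off-diagonal entry $\beta_e\ne0$.
- $\operatorname{Re}p^*Mp>0$ for every nonzero $p$ with $p_S=0$.

Every principal submatrix of $M_{JJ}$ is then invertible. Solving $j=Mp$ subject to (6) and using symmetry gives

$$
y=Gu+Hd,\qquad m=Ku+G^\top d,\qquad G=-(M_{JJ}^{-1})_{TJ}M_{JS},\quad H=-(M_{JJ}^{-1})_{TT}, \tag{13}
$$

for a matrix $K$. Thus the same matrix $G$ governs control and estimation.

Call $p\ne0$ *silent* if $p_S=0$ and $(Mp)_v=0$ for all $v\notin T$. By (13) with $u=0$, the matrix $G$ has rank $|T|$ if and only if there is no silent vector.

For phases $\theta\in(\mathbb R/2\pi\mathbb Z)^E$, let $\psi_e=N_e+i\theta_e$. Define $M^\infty(\theta)$ by the blocks

$$
M_e^\infty=\frac{A_e}{\sinh\psi_e}\begin{pmatrix}\cosh\psi_e&-1\\-1&\cosh\psi_e\end{pmatrix}, \tag{14}
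$$

and let $G^\infty(\theta)$ be the corresponding matrix in (13). Let $L_g$ denote the graph Laplacian with edge weights $g_e$.

**Lemma 2.** *Linearized solutions proportional to $e^{i\nu t}$, $\nu\in\mathbb R$, satisfy $j=M(\nu)p$. The matrix $M(\nu)$ and the associated $G(\nu),H(\nu)$ have these properties.*

*(i) $M(\nu)$ is admissible and real analytic in $\nu$ and the data. For fixed $\Pi$, its block $M_e$ depends only on $\nu\tau_e$.*

*(ii) $M^\infty(\theta)$ is admissible for all positive $(A_e),(N_e)$. As $|\nu|\to\infty$, both $M_e(\nu)-M_e^\infty(\nu\tau_e)$ and $G(\nu)-G^\infty(\nu\tau)$ tend to zero.*

*(iii) There is $c_0>0$ with $|a^*H(\nu)a|\ge c_0|a|^2$ for all $\nu$ and $a\in\mathbb C^T$.*

*(iv) $M(0)=\operatorname{diag}(\sqrt{\rho_\star})\,L_g\operatorname{diag}(\sqrt{\rho_\star})$, where*

$$
g_e=\frac{Q_e}{\sigma\big(\rho_\star(0)^2-\rho_\star(\ell_e)^2\big)}. \tag{15}
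$$

**Proof.** By (11), a solution of (10) with $\zeta=i\nu$ and $p=0$ at both ends vanishes. Hence

$$
M_e=A_e\big(\mathrm{Id}-\hat\Sigma_e(i\nu)\big)\big(\mathrm{Id}+\hat\Sigma_e(i\nu)\big)^{-1}
$$

is well defined. It is symmetric because $p_1q_2-p_2q_1$ is constant for any two solutions of (10). If $\beta_e=0$, a nonzero solution would have $p=q=0$ at one end, which is impossible.

By (11), $\operatorname{Re}p^*Mp=2\sum_eA_e\int\kappa|q|^2$. If this vanishes and $p_S=0$, connectedness gives $p=0$, as before. Rescaling (10) to the unit interval and using analytic dependence on parameters completes (i).

The formula for $M_e$, applied to the leading term of (9), gives (14). That term is a strict contraction, so each $M_e^\infty$ has positive definite Hermitian part. Compactness of the torus now gives (ii).

For every admissible matrix, $H$ has negative definite Hermitian part. Continuity, (ii) and compactness give (iii).

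At $\nu=0$, the function $q/\sqrt{\rho_\star}$ is constant on each pipe. Integrating the second equation of (10) gives (iv). $\square$

### E. Problem Formulation

The network is *$P$-regulable* if there exist $C,\gamma,\mu_0>0$ and a causal controller $m\mapsto u$ with the following property. Whenever $\mu:=\|z(0)\|+\|s\|+\|\varepsilon\|\le\mu_0$, the nonlinear closed loop satisfies

$$
\|z(t)\|\le C\mu, \tag{16}
$$

$$
|y(t)|\le Ce^{-\gamma t}\big(\|z(0)\|+\|s\|\big)+C\sup_{0<t'\le t}e^{-\gamma(t-t')}|\varepsilon(t')| \tag{17}
$$

for all $t>0$. The controller and the constants may depend on the pipe data and on $P$. Condition (16) is the finite-gain requirement, and it also bounds $u=p_S$. When $\varepsilon=0$, condition (17) says that every outlet pressure converges exponentially to its setpoint.

## III. Regulation of Outlet Densities

### A. When the pipe data are given

Let $\varsigma(G)=\min_{|a|=1}|a^*G|$, and suppose that

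$$
\inf_{n\in\mathbb Z}\varsigma\big(G(n\omega)\big)>0. \tag{18}
$$

Wrap the kernels of Lemma 1(i) around the circle $\mathbb R/P\mathbb Z$. This gives convolution operators on bounded periodic functions, again denoted by $G,H,K$, with Fourier coefficients $G(n\omega),H(n\omega),K(n\omega)$.

Apply (W2) to $\det(GG^*)$. It follows that the matrices $G^*(GG^*)^{-1}(n\omega)$ are the coefficients of a real matrix of finite measures $R$. We have $GR=\mathrm{Id}$ and $R^\top G^\top=\mathrm{Id}$.

By Lemma 1(iii), the outputs $y$ and $m$ of the periodic solution $Z(u,s)$ are

$$
\mathcal Y(u,s)=Gu+Hs+\mathcal Y_1(u,s),\qquad \mathcal M(u,s)=Ku+G^\top s+\mathcal M_1(u,s).
$$

The remainders vanish at zero and are $O(\mu)$-Lipschitz on balls of radius $\mu$. By the contraction principle, the equations

$$
u=-R\big(Hs+\mathcal Y_1(u,s)\big),\qquad \hat s=R^\top\big(m-Ku-\mathcal M_1(u,\hat s)\big)
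$$

have unique small solutions $u=\Psi(s)$ and $\hat s=\Phi(u,m)$, respectively. Both maps are Lipschitz near zero, vanish at zero, and satisfy

$$
\mathcal Y(\Psi(s),s)=0,\qquad \Phi\big(u,\mathcal M(u,s)\big)=s. \tag{19}
$$

Fix an integer $n_0\ge1$, and let $t_k=kn_0P$. On $(t_k,t_{k+1}]$, apply a periodic input $u_k$. Let $m_k$ be the periodic extension of the measurement on $(t_{k+1}-P,t_{k+1}]$. Choose

$$
u_0=0,\qquad u_{k+1}=\Psi\big(\Phi(u_k,m_k)\big). \tag{20}
$$

**Theorem 1.** *Under Assumptions 1 and 2, the network is $P$-regulable if and only if (18) holds. More precisely:*

*(a) If (18) holds and $n_0$ is large enough, the controller (20) achieves (16) and (17).*

*(b) If (18) fails, then for every $\Gamma\ge1$ there is a waveform $s_0=\operatorname{Re}(ae^{in\omega t})$, $|a|=1$, with the following property. For all sufficiently small $\mu>0$, if $z(0)=0$ and $d=\mu s_0$, then every input with $\|u\|\le\Gamma\mu$ gives*

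$$
\limsup_{t\to\infty}|y(t)|\ge c_0\mu/8 .
$$

*This includes inputs chosen with full knowledge of $d$. If some $G(n\omega)$ has rank less than $|T|$, one waveform works for every $\Gamma$.*

**Proof.** *I) Sufficiency.* Let $u_*=\Psi(s)$ and $z_*=Z(u_*,s)$. By (19), the output $y$ of $z_*$ is zero. Define

$$
U_k=\|u_k-u_*\|,\qquad X_k=\|z(t_k)-z_*(t_k)\|,\qquad \varepsilon_k=\sup_{(t_k,t_{k+1}]}|\varepsilon|,
$$

and let $\vartheta=e^{-\gamma(n_0-1)P}$, with $\gamma$ from Lemma 1.

Compare $z$ with $Z(u_k,s)$ using (8). Their distance at $t_k$ is at most $X_k+CU_k$. During the last period before $t_{k+1}$, it is therefore at most $C(\vartheta(X_k+U_k)+\varepsilon_k)$. A bound of the same form holds for $\|m_k-\mathcal M(u_k,s)\|$. By (19) and Lipschitz continuity,

$$
\begin{aligned}
U_{k+1}&\le C_1\big(\vartheta(X_k+U_k)+\varepsilon_k\big),\\
X_{k+1}&\le C_1\big(U_k+\vartheta(X_k+U_k)+\varepsilon_k\big),
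\end{aligned}
$$

where $C_1\ge1$ is independent of $n_0$. Choose $n_0$ so that $\vartheta\le1/(20C_1^2)$. Then $\Lambda_k=X_k+4C_1U_k$ satisfies

$$
\Lambda_{k+1}\le\tfrac12\Lambda_k+5C_1^2\varepsilon_k,\qquad \Lambda_0\le C\big(\|z(0)\|+\|s\|\big).
$$

By induction, $\Lambda_k\le C\mu$. For small $\mu$, every step thus stays in the neighborhoods where Lemma 1 and (19) apply.

Finally, (8) gives $\|z(t)-z_*(t)\|\le C(\Lambda_k+\sup_{(t_k,t]}|\varepsilon|)$ on $(t_k,t_{k+1}]$. This proves (16) and (17), with rate $(\log2)/(n_0P)$.

*II) Necessity.* Choose $\nu=n\omega$ and a unit vector $a$ with $|a^*G(\nu)|\le c_0/(4\Gamma)$. If $\nu=0$, take $a$ real, which is possible because $G(0)$ is real. By Lemma 1, $y$ equals its linearized value up to an error $C\Gamma^2\mu^2$.

Average $a^*y(t)e^{-i\nu t}$ over $[0,t']$, and let $t'\to\infty$. Up to $o(1)$, convolution with a finite measure multiplies such an average of a bounded function by the Fourier transform of the measure. The average of $s_0e^{-i\nu t}$ tends to $a/2$, or to $a$ if $\nu=0$. Lemma 2(iii) therefore gives

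$$
\limsup_{t\to\infty}|y(t)|\ge\frac{c_0\mu}{2}-\frac{c_0\mu}{4}-C\Gamma^2\mu^2 .
$$

This proves (b). If $G(\nu)$ loses rank, take $a^*G(\nu)=0$. Statement (b) is incompatible with (16) and (17). $\square$

### B. When the pipe lengths are generic

Call an operating point $\Pi$ *regular* if

$$
\operatorname{rank}G(0)=|T|\qquad\text{and}\qquad \operatorname{rank}G^\infty(\theta)=|T|\ \text{ for all }\theta .
$$

By (4), (14) and (15), this property depends only on $\Pi$. It is an open property because the torus is compact.

**Theorem 2.** *Fix $\Pi\in\mathcal O$ and $P>0$.*

*(a) If $\Pi$ is regular, the network is $P$-regulable for almost every $\ell$. Each ray $\{\varrho\ell:\varrho>0\}$ contains at most countably many exceptions.*

*(b) If $\Pi$ is not regular, the network is not $P$-regulable whenever $\sigma P$ and the lengths $\ell_e$ are linearly independent over $\mathbb Q$. It thus fails for almost every $\ell$.*

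**Proof.** Suppose that $\Pi$ is regular. By Lemma 2, $\varsigma(G(\nu))$ is bounded away from zero for large $|\nu|$. The analytic function $\det(GG^*)(\nu)$ therefore has finitely many real zeros, and $0$ is not among them.

Replacing $\ell$ by $\varrho\ell$ replaces $G(\nu)$ by $G(\varrho\nu)$. So (18) holds unless $\varrho n\omega$ is one of those zeros for some $n$. The set of data satisfying (18) is Borel, and integration in polar coordinates proves (a).

In case (b), either $G(0)$ or some $G^\infty(\theta)$ loses rank. In the first case (18) fails at $n=0$. In the second, Kronecker's theorem gives integers $n\to\infty$ with $n\omega\tau\to\theta$ on the torus, and Lemma 2(ii) shows that (18) fails. $\square$

### C. When only the graph is given

A *linkage* is a system of $|T|$ node-disjoint paths from $S$ to $T$, each meeting $S$ only at its first node. Paths through different parallel pipes are distinct.

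A *fort* is a nonempty set $F\subset J$ such that:

- every connected component of the subgraph induced by $F$ contains an outlet;
- no node outside $F\cup T$ is joined to $F$ by exactly one pipe.

**Remark 2.** Forts can be detected in polynomial time. Start with $W=J$ and apply these rules as long as possible:

1. Delete a component of $W$ that contains no outlet.
2. If a node outside $W\cup T$ is joined to $W$ by exactly one pipe, delete the other end of that pipe.

Neither rule deletes a node of a fort contained in $W$. The final set is empty or is itself a fort. Hence there is no fort exactly when the final set is empty.

For $\alpha\ge1$, let $\Pi_\alpha$ be the operating point obtained from $\Pi$ by multiplying all areas by $\alpha$. This multiplies each $N_e$ by $\alpha$ and divides each Mach number by $\alpha$. Large $\alpha$ is thus the friction-dominated regime.

**Theorem 3.** *Fix the graph, the sets $S,T$, withdrawals for which $\mathcal O\neq\emptyset$, and a period $P$.*

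*(a) The following are equivalent:*

- *there is no fort;*
- *the network is $P$-regulable for all pipe data;*
- *the network is $P$-regulable for almost all pipe data.*

*If a fort exists, there is a nonempty open set of nonregular operating points. For each point of this set and a dense set of lengths, some $G(n\omega)$ loses rank, so a single sinusoid defeats every finite-gain controller.*

*(b) The following are equivalent:*

- *there is a linkage;*
- *the network is $P$-regulable for some pipe data;*
- *the $P$-regulable data form a dense set of positive measure.*

*If a linkage exists, then for every $\Pi$ in an open dense subset of $\mathcal O$, the point $\Pi_\alpha$ is regular for all large $\alpha$.*

*(c) If $|S|=|T|$, there is no fort if and only if there is exactly one linkage.*

**Proof.** Parts I–III prove (a), Parts IV and V prove (b), and Part VI proves (c).

*I) The support of a silent vector is a fort.* Let $p$ be silent for an admissible $M$, and let $F$ be its support. A component $W$ of $F$ without an outlet would satisfy $M_{WW}p_W=0$, which is impossible. If $v\notin F\cup T$ were joined to $F$ by a single pipe $e$, with other end $v'$, then $(Mp)_v=\beta_ep_{v'}\ne0$, which is also impossible.

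Thus, without forts, every $G(\nu)$ and every $G^\infty(\theta)$ has rank $|T|$. Lemma 2(ii) and compactness give (18) for all data.

*II) A fort supports a silent vector that survives perturbation.* Let $F$ be a fort and $F_0=F\setminus T$. Let $\partial F$ be the set of nodes outside $F\cup T$ that are adjacent to $F$. For now, regard $(A,N,\theta)$ as free parameters. Define $p$ by

$$
p=1\ \text{on }F\cap T,\qquad p=0\ \text{off }F,\qquad (M^\infty p)_v=0\ \text{for }v\in F_0. \tag{21}
$$

This vector is silent if $(M^\infty p)_v=0$ also holds on $\partial F$.

Call a pipe *inner* if both its ends lie in $F$, and *crossing* if exactly one end $v(e)$ does. Write the areas of crossing pipes as $A_e=\delta A_e'$. The remaining equations are

$$
\Theta_v:=\sum_{\text{crossing }e\ni v}\frac{A_e'\,p_{v(e)}}{\sinh\psi_e}=0,\qquad v\in\partial F. \tag{22}
$$

We first solve them in a limiting case where some areas vanish.

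Choose a spanning forest of $F$ in which each tree contains exactly one outlet, its root. Give its pipes unit area, give the other inner pipes zero area, and set $\delta=0$. Fix any $N_e>0$ and $\theta_e$ on the inner pipes. Each node of $F_0$ meets a forest pipe, so $M^\infty_{F_0F_0}$ still has positive definite Hermitian part. Hence (21) defines $p$ smoothly near these parameter values.

This $p$ is nonzero at every node of $F$. Indeed, suppose $p_v=0$ with $v\in F_0$. The set $W$ of descendants of $v$ then satisfies $M^\infty_{WW}p_W=0$, so $p_W=0$. The equation at $v$ forces $p$ to vanish at the parent of $v$. Repeating this contradicts $p=1$ at the root.

Each $v\in\partial F$ meets at least two crossing pipes. Select two of them, $e$ and $e'$, and set $A'=0$ on the others. Take $A'_e=1$ and $\psi_e=1+i\pi/4$, so that $\coth\psi_e\notin\mathbb R$. Take $N_{e'}$ so large that

$$
\coth\psi_e/\coth\psi_{e'}\notin\mathbb R\qquad\text{for every }\theta_{e'}. \tag{23}
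$$

As $\theta_{e'}$ varies, $\sinh\psi_{e'}$ traces an ellipse around zero. We can therefore choose $\theta_{e'}$ and $A'_{e'}>0$ so that the two terms of $\Theta_v$ equal $c$ and $-c$, with $c\ne0$. The derivatives of $\Theta_v$ in the two phases are $-ic\coth\psi_e$ and $ic\coth\psi_{e'}$. By (23), they are linearly independent over $\mathbb R$.

Distinct nodes of $\partial F$ have distinct crossing pipes, and $p$ does not depend on these pipes when $\delta=0$. Thus (22) has a nondegenerate zero in the $2|\partial F|$ selected phases. Fix all unspecified parameters arbitrarily. By the implicit function theorem, this zero persists when the vanishing areas and $\delta$ become slightly positive and $(A,N)$ is perturbed.

We obtain a nonempty open set $\mathcal U$ of positive vectors $(A,N)$, for each of which (22) has a nondegenerate zero in the selected phases. At that zero, $G^\infty$ loses rank. If $\partial F=\emptyset$, there is no equation to solve and the same conclusion holds.

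*III) These parameters occur in steady states.* Fix $\Pi^0\in\mathcal O$, with injection vector $I^0$. Given $(A,N)$, put $c_e=\sigma A_e/N_e$ and solve $L_c\rho_\star=I^0$ for the nodal densities. A solution exists because the injections sum to zero, and it is unique up to a constant. Set $Q_e=c_e(\rho_\star(0)-\rho_\star(\ell_e))$.

Each $Q_e$ is a rational function of $c$. By (4), it is nonzero at the weights belonging to $\Pi^0$. We can therefore choose $(A,N)\in\mathcal U$ so that all $Q_e$ are nonzero. Adding a large constant to $\rho_\star$ ensures positivity and Assumption 2. By (4), the resulting operating point has the chosen $(A,N)$.

The preimage of $\mathcal U$ in $\mathcal O$ is thus nonempty and open, and its points are not regular. By Theorem 2(b), regulation fails on a set of positive measure.

Now fix such a point and any lengths $\ell^0$. Let $k_e$ be an integer nearest to $n\ell_e^0/(\sigma P)$, and consider

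$$
\ell_e=\frac{\sigma(2\pi k_e+\theta_e)}{n\omega}=\ell_e^0+O(1/n),
$$

with $\theta$ in a bounded neighborhood of the zero from Part II. Use $M(n\omega)$ in place of $M^\infty$ in (21). By Lemma 2, the map $\theta\mapsto(M(n\omega)p)_{\partial F}$ converges uniformly to $-\delta\Theta$ as $n\to\infty$. A nondegenerate zero has nonzero Brouwer degree, so this map has a zero for all large $n$. For the corresponding lengths, $G(n\omega)$ loses rank. This proves (a).

*IV) Expansion over linkages.* Let $M$ be admissible, and let $S'\subset S$ with $|S'|=|T|$. Then

$$
\pm\det G_{TS'}\,\det M_{JJ}=\det M_{(J\setminus T)\cup S',\,J}=\sum_{\mathcal P}\pm\Big(\prod_{e\in\mathcal P}\beta_e\Big)\det M_{W_{\mathcal P}W_{\mathcal P}}. \tag{24}
$$

The sum runs over the linkages starting at $S'$, and $W_{\mathcal P}$ is the set of nodes of $J$ not on $\mathcal P$. An empty determinant equals $1$.

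For the first equality, multiply the middle matrix by $M_{JJ}^{-1}$. The second is a classical expansion; compare [13, Theorem 3.2]. Each term of the determinant is a bijection from rows to columns. Following that bijection from $S'$ gives disjoint paths to $T$, and it permutes the remaining nodes. Summing over these permutations gives the principal minor.

If there is no linkage, then either $|S|<|T|$ or all the minors (24) vanish. In both cases (18) fails for all data.

*V) A linkage gives a dense set of positive measure.* We first show that $G(0)$ has rank $|T|$ on an open dense subset of $\mathcal O$. Extend a linkage from $S'$ to a spanning forest in which each tree contains exactly one inlet. Let $g=1$ on this forest and $g=0$ elsewhere. Harmonic extensions from $S$ are constant on each tree, so the matrix $G_{TS'}$ formed from $L_g$ is a permutation matrix. Thus the middle determinant in (24), formed from $L_g$, is a nonzero polynomial in $g$.

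Every small change of the weights (15) is realized by a nearby operating point. To see this, keep the areas and inlet densities, solve $\sigma(L_g\rho_\star^2)_J=-b$, and define $Q$ by (15). Lemma 2(iv) now proves the claim.

Distinct linkages have distinct sets of pipes. By varying the areas, we can also make the sums $\sum_{e\in\mathcal P}N_e$ distinct. Let $\mathcal O'$ be the open dense set where both properties hold.

Take $\Pi\in\mathcal O'$. The matrix $G(0)$ is the same for all $\Pi_\alpha$. As $\alpha\to\infty$, uniformly in $\theta$,

$$
\alpha^{-1}M^\infty\to\operatorname{diag}\Big(\sum_{e\ni v}A_e\Big),\qquad \alpha^{-1}\beta_e=-2A_ee^{-\alpha N_e-i\theta_e}(1+o(1)). \tag{25}
$$

Apply (24) to the starting set of the linkage with the smallest sum. That linkage's term dominates all the others. Hence $\Pi_\alpha$ is regular for large $\alpha$. Since regularity is open, Theorem 2(a) gives a set of positive measure of regulable data.

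For density, approximate given data by $\Pi\in\mathcal O'$ and lengths with $\ell_e/(\sigma P)\in\mathbb Q$. Fix $\alpha_0$ such that $\Pi_{\alpha_0}$ is regular. At this point $G$ loses rank at only finitely many frequencies, all nonzero. After multiplying $\ell$ by a rational number close to $1$, none of them is a harmonic.

The phases $n\omega\tau$ now take finitely many values. Each function

$$
\alpha\mapsto\det(GG^*)(n\omega),\qquad \alpha\mapsto\det\big(G^\infty(G^\infty)^*\big)(n\omega\tau)
$$

is real analytic and nonzero at $\alpha_0$. Choose $\alpha$ close to $1$ and outside their countably many zeros. Lemma 2(ii) then gives (18) for $(\Pi_\alpha,\ell)$. This proves (b).

*VI) Equal numbers of inlets and outlets.* If there is no linkage, (24) gives a silent vector, and Part I gives a fort. If there is exactly one linkage, (24) never vanishes for an admissible matrix, and Part II shows that there is no fort.

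Suppose that there are two linkages. Either one, say $\mathcal P$, can be made dominant in (24): take unit areas, $N_e=\alpha$ on $\mathcal P$, and $N_e=(|E|+1)\alpha$ elsewhere, with $\alpha$ large. This works because every other linkage uses a pipe outside $\mathcal P$.

By (25), the winding number of (24) along the circle $\theta_e$ is then $-1$ for $e\in\mathcal P$ and $0$ otherwise. These numbers differ for the two linkages. So (24) vanishes for some $\theta$ and some $N$ on the segment between the two choices. Part I gives a fort, which proves (c). $\square$

## IV. Examples

### A. When regulation is possible for all data

A single pipe has no fort. Theorems 1 and 3 therefore give a local nonlinear counterpart of [1, Theorem 2], for an arbitrary unknown waveform of known period.

Cycles need not be an obstruction. Take a rectangular grid whose first column consists of the inlets and whose last column consists of the outlets. The second rule of Remark 2 deletes one column after another. The grid is thus regulable for every period and all pipe data satisfying Assumption 2.

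### B. When regulation depends on the data

Join one inlet to one outlet by $k\ge2$ parallel pipes. Then $G(0)>0$, and the operating point is regular if and only if

$$
\sum_{e=1}^k\frac{A_e}{\sinh(N_e+i\theta_e)}\ne0\qquad\text{for all }\theta. \tag{26}
$$

For $k=2$, this says that the two ellipses $\theta\mapsto\sinh(N_e+i\theta)/A_e$ are disjoint, that is,

$$
\Big(\frac{\sinh N_1}{A_1}-\frac{\sinh N_2}{A_2}\Big)\Big(\frac{\cosh N_1}{A_1}-\frac{\cosh N_2}{A_2}\Big)>0 .
$$

Two pipes with the same diameter and friction factor but different lengths satisfy this inequality.

For $k=3$, take three copies of the pipe simulated in [1]. It has $\lambda=0.011$, $\sigma=378$ m/s, $D=0.5$ m, $\ell=25$ km, $\varphi_\star=289$ kg/m²/s, and inlet density $46$ kg/m³. Its outlet density is about $42.36$ kg/m³, so $N\approx4.76$. Let

$$
c(\theta)=\frac1{\sinh(N+i\theta)}=\frac{\sinh N\cos\theta-i\cosh N\sin\theta}{\sinh^2N+\sin^2\theta}.
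$$

On $[0,\pi/2]$, the real part decreases from $1/\sinh N$ to $0$. Hence $c(\pi)+c(\theta)+c(-\theta)=0$ for some $\theta\in(0,\pi/2)$.

Since $\sinh N>1$, both the real and imaginary parts of $c'(\theta)$ are nonzero. The vectors $c'(\theta)$ and $c'(-\theta)=-\overline{c'(\theta)}$ are therefore independent over $\mathbb R$, and (26) fails for all nearby data too. By Theorem 2(b), almost every sufficiently small perturbation of this triple line is not $P$-regulable, although each of its pipes alone is.

## V. Conclusions

For a known semilinear network near a subsonic equilibrium with nonzero flows, we have characterized finite-gain regulation of outlet pressures against unknown periodic demand. Whenever it is possible, inlet measurements suffice. Linkages decide whether it is possible for some pipe data, and forts decide whether it is possible for all, or equivalently almost all, pipe data.

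The failure on sets of positive measure concerns a gain that is uniform over all waveforms of the given period, and it may involve high harmonics. Exact blocking of one sinusoid is proved for a dense set of lengths. At a nonregular operating point with generic lengths, exact nonlinear rejection of one fixed sinusoid can lead to a small-divisor problem, which is not settled here. Large amplitudes, model errors and interior compressor stations are also outside the present results.
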